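# Learning Unanimously Acceptable Lotteries One Objection at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to find a lottery that all stakeholders accept is to circulate a proposal until somebody objects, elicit that stakeholder's constraint, and revise the proposal. Choo, Goldberg and Teh bound the cost of this procedure in terms of the number of *record agents*, the stakeholders who are elicited, under a predicted order. We ask how many record agents there are when no prediction is available. For $n$ stakeholders, $m$ alternatives and one uniformly random order, the worst-case expectation is $(1+o(1))\ln^{m-1}n/(m-1)!$ for fixed $m$, and $n\exp(-\Theta(\ln^2 n/m))$ for $\ln n\le m\le n^{1/3}$. Thus slightly more than $\ln^2 n$ alternatives can force almost everyone to be elicited. Reshuffling after each objection lowers the expectation to $O(m\sqrt n)$ on every instance. Once $m\ge C\ln^4 n$, no adaptive rule for choosing whom to ask improves on reshuffling by more than a constant factor in the worst case.

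## 1 Introduction

When a deployment needs the approval of many stakeholders, objections are often handled one at a time. A proposal is shown to the stakeholders in turn. At the first objection, the proposer finds out what that stakeholder requires, revises the proposal to meet all requirements heard so far, and starts again. Asking for approval is cheap, while eliciting a requirement is expensive.

Choo, Goldberg and Teh [3] formalize this process for lotteries over $m$ alternatives and $n$ stakeholders with linear acceptability constraints. They call the elicited stakeholders *record agents*. The number $R(\hat\sigma)$ of record agents is their measure of the quality of a predicted order $\hat\sigma$. The best order has at most $m$ record agents, and the worst can have $n$.

This measure lacks a baseline. A prediction is useful only if it beats an order that costs nothing to produce, such as a random one. With two alternatives, record agents behave like the records of a random sequence, so there are about $\ln n$ of them. One might therefore expect a random order to be nearly as good as perfect advice. We determine when this is true, and what the best advice-free rule achieves when it is not.

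### 1.1 Our Results

Let $\mathcal R(n,m)$ be the maximum over instances of $\mathbb E[R(\sigma)]$, where $\sigma$ is uniformly random.

**Shuffling once.** We prove matching upper and lower bounds (Theorem 5.1):

| Number of alternatives | $\mathcal R(n,m)$ |
|---|---|
| fixed $m\ge2$ | $(1+o(1))\,\ln^{m-1}n\,/\,(m-1)!$ |
| $2\le m\le\ln n$ | $\big(\Theta(\ln n/m)\big)^{m-1}$ |
| $\ln n\le m\le n^{1/3}$ | $n\exp\big(-\Theta(\ln^2n/m)\big)$ |

In particular, a random order can be forced to elicit a constant fraction of the agents exactly when $m=\Omega(\ln^2n)$.

**Reshuffling.** If a fresh order is drawn after every objection, the expected number of record agents is at most $m\sqrt{2en}+1$ on every instance (Theorem 3.2).

**Optimality of reshuffling.** For $m\ge C\ln^4n$, every adaptive randomized rule for choosing whom to ask has $\Omega(\min\{n,m\sqrt n\})$ expected record agents on some instance (Theorem 4.3). This holds even with utilities in $\{0,\frac12,1\}$.

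The procedure is constraint generation for a linear program in $m-1$ variables, where each iteration adds one violated constraint and none is ever dropped. Our results are therefore also tight iteration bounds for randomized versions of that method.

### 1.2 Related Work

**Acceptable lotteries.** The model and the algorithm come from [3], whose Theorem 5.1 gives $O((n+m\log(1/\varepsilon))R(\hat\sigma))$ queries. That paper does not analyze $R$ under random orders. Teh and Goldberg [12, 13] study related objectives that allow some agents to reject.

**Randomized pivoting.** Our fixed-order upper bound uses Seidel's backward analysis [11]. It also uses the hidden-dimension argument and recurrence developed for Random-Facet by Kalai [7] and by Matoušek, Sharir and Welzl [8]. Their analysis needs fresh randomness in every recursive call. Friedmann, Hansen and Zwick [5] explain why it does not carry over to rules that reuse one permutation, such as Random-Bland. We show that retaining all constraints makes such an analysis possible.

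Adding a random violated constraint while keeping only a basis corresponds to Random-Edge. This rule takes $\Theta(\log^2n)$ steps in the worst case in corank two [6], and $\Omega(\log^rn)$ steps in fixed corank $r$ [9]. Lower bounds for pivoting rules do not transfer to our setting, since those rules discard constraints and may add them again. We borrow from [5] the general idea of a counter timed by duplicated constraints.

**Clarkson's algorithm.** The closest earlier upper bound concerns Clarkson's method [4], which takes a random sample and repeatedly adds *all* violators. In the version of Gärtner and Welzl (see [2]), the working set has expected size $O(m\sqrt n)$. Theorem 3.2 attains this size with no initial sample and one violator per iteration, by a different argument.

## 2 Model and Preliminaries

Let $N=[n]$, $m\ge2$ and $d=m-1$. Agent $i$ accepts a lottery $\mathbf x$ in the simplex $\Delta\subset\mathbb R^m$ if $\langle\mathbf u_i,\mathbf x\rangle\ge\tau_i$. Utilities in $[0,1]$ and thresholds in $(0,1]$ are multiples of $\varepsilon$, where $1/\varepsilon\ge2$ is an integer. An agent's acceptable set can be *learned* with $O(m\log(1/\varepsilon))$ accept/reject queries [3, Lemmas 3.1 and 3.2]. We write $H_n=\sum_{j\le n}1/j$.

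For $G\subseteq N$, let $\mathbf x(G)$ be the lexicographically largest lottery accepted by all agents in $G$. If there is none, put $\mathbf x(G)=\bot$ and call $G$ *infeasible*. Write $\prec$ for the lexicographic order, with $\bot$ as least element. An agent $i\in G$ is *essential* in $G$ if $\mathbf x(G-i)\ne\mathbf x(G)$.

**Lemma 2.1.** *Let $G\subseteq G'\subseteq N$.*

*(a) We have $\mathbf x(G')\preceq\mathbf x(G)$. If $G$ is feasible, equality holds exactly when all agents of $G'$ accept $\mathbf x(G)$.*

*(b) Some $B\subseteq G$ satisfies $\mathbf x(B)=\mathbf x(G)$, with $|B|\le d$ if $G$ is feasible and $|B|\le m$ otherwise. Every essential agent of $G$ lies in $B$.*

These facts are standard. For (b), apply Helly's theorem to the acceptable sets. If $G$ is feasible, include also the convex set $\{\mathbf x\in\Delta:\mathbf x\succ\mathbf x(G)\}$.

**The algorithm.** Start with $L=\varnothing$. In each *round*, stop if $L$ is infeasible. Otherwise ask the agents outside $L$, one at a time, about the *candidate* $\mathbf x(L)$. If all accept, return it. If not, learn the first agent who rejects, add that agent to $L$, and begin a new round. The number of record agents $R$ is the final size of $L$.

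**Scan rules.** A *scan rule* chooses whom to ask next. It may use randomness, all earlier answers and all learned constraints. Using the same order $\sigma$ in every round gives Algorithm 2 of [3], and we then write $R=R(\sigma)$. *Reshuffling* uses an independent uniform order in each round.

> **Problem (Record Agents without Advice).** Determine the worst-case expectation of $R$ for one random order, and for the best scan rule.

The maximum defining $\mathcal R(n,m)$ ranges over all precisions $\varepsilon$. It is nondecreasing in $m$, since appending a copy of the last alternative does not change the run. By relabeling agents, no other distribution over fixed orders has a smaller worst case than the uniform one.

**Example 2.2.** Let $m=2$, and let agent $i$ accept exactly when $x_2\ge i/n$. The record agents are the left-to-right maxima of $\sigma$, so $\mathbb E[R(\sigma)]=H_n$ [10].

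**Remark 2.3.** Fix $B^*$ with $|B^*|\le m$ and $\mathbf x(B^*)=\mathbf x(N)$. A candidate that somebody rejects is larger than $\mathbf x(B^*)$, so some member of $B^*$ rejects it. Hence any order beginning with $B^*$ has $R\le m$.

## 3 Upper Bounds on the Number of Record Agents

We begin with a single random order. The parameter $q$ below lets us pay for the first $q$ agents outright.

**Theorem 3.1.** *For every instance and every integer $0\le q\le n$, a uniformly random $\sigma$ satisfies*
$$\mathbb E[R(\sigma)]\le q+\sum_{j=0}^{m-1}\binom m{j+1}\frac{(H_n-H_q)^j}{j!}.$$

*Proof idea (informal).* Learned constraints are correlated with the order, so we do not follow the run forward in time. Instead, we give the algorithm the first $p$ constraints for free and decrease $p$ from $n$. Each decrement inserts at most one candidate into the run and leaves all other candidates unchanged. The agent responsible is uniform among the first $p$.

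Reshuffling makes each record agent uniform among the current objectors. This gives a bound that is linear in $m$.

**Theorem 3.2.** *On every instance, reshuffling satisfies $\mathbb E[R]\le m\sqrt{2en}+1$. Its expected total number of queries is $O\big(nm+\min\{n,m\sqrt n\}\cdot m\log(1/\varepsilon)\big)$.*

*Proof idea (informal).* A round with few objectors is likely to learn a member of $B^*$, so such rounds are rare. A long run must therefore have many objectors in most rounds, which makes that particular run improbable. There are also few possible runs, because the last agent learned is always essential.

For comparison, the randomized algorithm of [3] uses $O(nm\log n+\min\{n,m^3\log n\}\cdot m\log(1/\varepsilon))$ queries. Reshuffling improves the first term, and also the second when $m^2\ll n\ll m^4\log^2n$.

## 4 Lower Bounds on the Number of Record Agents

Below, $c$ and $C$ are positive absolute constants, and $n$ is sufficiently large. Our first bound shows that Theorem 3.1 has the right leading constant for fixed $m$.

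**Theorem 4.1.** *For all $m\ge2$, we have $\mathcal R(n,m)\ge(c\ln n/m)^{m-1}$. For fixed $m$, we have $\mathcal R(n,m)\ge(1-o(1))\ln^{m-1}n/(m-1)!$.*

The precision in this construction depends on $n$ and $m$. The next two theorems hold for every $\varepsilon$, including $\varepsilon=1/2$. All our hard instances are feasible.

**Theorem 4.2.** *If $\ln n\le m\le n^{1/3}$, some instance has $\mathbb E[R(\sigma)]\ge n\exp(-C\ln^2n/m)$ for uniformly random $\sigma$.*

*Proof idea (informal).* Place $s=\Theta(m/\ln n)$ agents at each node of a binary tree. A candidate selects a root-to-leaf path, and only agents on that path can object. The path turns according to the parity of the number of agents learned at each node. Suppose that a scan gets far into the order while a node is on the path. Then scans get almost as far for both of its children, losing about a $1/s$ fraction of the order per level.

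**Theorem 4.3.** *If $m\ge C\ln^4n$, then every scan rule has an instance on which $\mathbb E[R]\ge c\min\{n,m\sqrt n\}$.*

*Proof idea (informal).* We hide $\Theta(m)$ agents who must be found one after another. Finding each requires asking $\Omega(n)$ distinct agents. A parity tree spreads these questions almost evenly over $\Theta(\sqrt n/m)$ leaves, whatever the scan rule does. Each leaf then produces $\Omega(m)$ record agents.

## 5 The Value of Permutation Predictions

Combining the bounds gives the baseline against which a predicted order should be measured.

**Theorem 5.1.** *The three estimates in the table of Section 1.1 hold as $n\to\infty$, with absolute constants in $\Theta(\cdot)$. Consequently:*

1. *$\mathcal R(n,m)=n^{o(1)}$ if and only if $m=o(\ln n)$;*
2. *$\mathcal R(n,m)=\Omega(n)$ if and only if $m=\Omega(\ln^2n)$;*
3. *$\mathcal R(n,m)=(1-o(1))n$ if and only if $m=\omega(\ln^2n)$.*

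For a fixed menu, a prediction can thus save only polylogarithmically many elicitations over a random order. For $C\ln^4n\le m\le\sqrt n$, perfect advice gives at most $m$ record agents. In the worst case, the best scan rule without advice gives $\Theta(m\sqrt n)$, and one random order gives $(1-o(1))n$.

Theorem 4.3 also explains a feature of the randomized algorithm of [3]. That algorithm learns only $O(m^3\log n)$ constraints in expectation, but it hears many objections without learning the objectors. No choice of whom to ask can give the one-objection algorithm a bound polynomial in $m$ and $\log n$.

## 6 Conclusion and Future Work

We determined the number of record agents under an uninformative order, and showed that reshuffling is optimal up to a constant factor once $m\ge C\ln^4n$. The best scan rule for smaller $m$ remains open. Our lower bounds use the lexicographic candidate of [3], and it would be interesting to know how much a more central candidate helps.

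## A Omitted Proofs from Section 3

### A.1 Proof of Theorem 3.1

The *$p$-run* is the sequence $G_0\subset\dots\subset G_{T_p}$ of learned sets obtained by starting the algorithm from $G_0=\{\sigma(1),\dots,\sigma(p)\}$. It is determined by $\sigma(p+1),\dots,\sigma(n)$. We have $T_n=0$ and $T_0=R(\sigma)$.

**Lemma A.1.** *Let $G_0,\dots,G_T$ be the $p$-run and let $i=\sigma(p)$. If $i$ is essential in none of these sets, the $(p-1)$-run is $G_0-i,\dots,G_T-i$. Otherwise, if $i$ is first essential in $G_t$, the $(p-1)$-run is*
$$G_0-i,\ \dots,\ G_t-i,\ G_t,\ \dots,\ G_T.$$

*Proof.* If $i$ is not essential in $G_s$, then $\mathbf x(G_s-i)=\mathbf x(G_s)$. This is either $\bot$ or a lottery that $i$ accepts, so both runs take the same next step. At index $t$, Lemma 2.1(a) shows that $G_t-i$ is feasible and that $i$ rejects its candidate. Since $i$ is the first unlearned agent in the order, the next set is $G_t$. From there the runs coincide. ∎

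In particular, $T_{p-1}\le T_p+1$, so $R(\sigma)\le q+T_q$.

**The potential.** For $t\ge1$, call $j\in G_t$ *pinned* in $G_t$ if $\mathbf x(G_t-j)\succeq\mathbf x(G_{t-1})$. Nobody is pinned in $G_0$. The *freedom* $k_t$ of $G_t$ is $d$ minus its number of pinned agents. Pinned agents are essential, so $k_t\ge0$ if $G_t$ is feasible, and $k_t\ge-1$ otherwise.

For $p\ge q$, let $e_j^{(p)}$ be the $j$th elementary symmetric polynomial in $\frac1{q+1},\dots,\frac1p$. Define
$$f_p(k)=\sum_{j=0}^k\binom kj e_j^{(p)},\qquad g_p(k)=\sum_{l=0}^kf_p(l)=\sum_{j=0}^k\binom{k+1}{j+1}e^{(p)}_j.$$
Both functions are nondecreasing in $k$ and $p$. Also $f_q\equiv1$, and
$$f_p(k)=f_{p-1}(k)+\tfrac1p\,g_{p-1}(k-1).\tag{1}$$
In the $p$-run, give $G_t$ weight $f_p(k_t)$ if it is feasible and $g_p(k_t)$ otherwise. Let $\Phi_p$ be the total weight.

**One decrement.** Let $p>q$ and condition on $\sigma(p+1),\dots,\sigma(n)$. The $p$-run is fixed, and $i=\sigma(p)$ is uniform in $G_0$. Let $t(i)$ be the first index at which $i$ is essential, or $\infty$ if there is none. We track the freedoms through Lemma A.1.

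- For $s>t(i)$, the set $G_s$ and its predecessor are unchanged, and so is its freedom.

- For $1\le s\le t(i)$, the set $G_s-i$ contains $G_{s-1}-i$ and an agent who rejects $\mathbf x(G_{s-1}-i)=\mathbf x(G_{s-1})$. Hence
$$\mathbf x(G_s-i)\prec\mathbf x(G_{s-1}),\tag{2}$$
so $i$ was not pinned in $G_s$. Every $j$ pinned in $G_s$ is pinned in $G_s-i$, because $\mathbf x(G_s-i-j)\succeq\mathbf x(G_s-j)$. Thus $G_s-i$ has freedom at most $k_s$. This also holds for $s=0$.

- Fix $t$, and list the agents of $G_0$ with $t(\cdot)=t$ as $i_1,\dots,i_r$, so that $\mathbf x(G_t-i_1)\succeq\dots\succeq\mathbf x(G_t-i_r)$. None of them was pinned in $G_t$. If $i=i_l$, the new predecessor of $G_t$ is $G_t-i_l$. Then $i_1,\dots,i_l$ become pinned in $G_t$, and previously pinned agents stay pinned by (2). The new freedom of $G_t$ is at most $k_t-l$.

If $G_t$ is feasible, then $r\le k_t$. By (1), the one or two sets replacing it have expected total weight at most
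$$f_{p-1}(k_t)+\frac1p\sum_{l=1}^{k_t}f_{p-1}(k_t-l)=f_p(k_t).$$
If $G_t$ is infeasible and is replaced by two sets, their total weight is at most $f_{p-1}(k_t)+g_{p-1}(k_t-1)=g_{p-1}(k_t)\le g_p(k_t)$. The same bound holds if it is replaced by one set. Therefore $\mathbb E[\Phi_{p-1}]\le\mathbb E[\Phi_p]$.

The $q$-run has at least $T_q$ feasible sets, each of weight $1$. Hence $\mathbb E[T_q]\le\mathbb E[\Phi_q]\le\Phi_n\le g_n(d)$. The theorem follows from $e_j^{(n)}\le(H_n-H_q)^j/j!$. ∎

### A.2 Proof of Theorem 3.2

For $t\le R$, let $V_t$ be the set of agents who reject the $t$th candidate. It is determined by the first $t-1$ record agents, and the $t$th record agent is uniform in $V_t$. Put $\Lambda=\sum_{t\le R}1/|V_t|$.

By Remark 2.3, round $t$ learns a member of $B^*$ with conditional probability at least $1/|V_t|$. No agent is learned twice, so $\mathbb E[\Lambda]\le m$.

Fix an integer $T\ge1$. Each record agent is essential in the learned set immediately after being added. Reading a run backward and applying Lemma 2.1(b), a given set of $T$ agents can be learned in at most $m^T$ orders. So there are at most $\binom nTm^T\le(enm/T)^T$ possible sequences of the first $T$ record agents.

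By the AM–GM inequality, a sequence with $\sum_{t\le T}1/|V_t|\le\lambda$ has probability $\prod_{t\le T}1/|V_t|\le(\lambda/T)^T$. Taking $\lambda=T^2/(2enm)$ gives
$$\Pr[R\ge T]\le\Pr\big[\sqrt{2enm\Lambda}>T\big]+2^{-T}.$$
Summing over $T$ and applying Jensen's inequality,
$$\mathbb E[R]\le\mathbb E\big[\sqrt{2enm\Lambda}\big]+1\le m\sqrt{2en}+1.$$

Scanning in round $t\le R$ takes at most $(n+1)/(|V_t|+1)\le n/|V_t|$ queries in conditional expectation. Including the final scan, the expected total is at most $n(m+1)$. Each record agent costs a further $O(m\log(1/\varepsilon))$ queries. ∎

## B Omitted Proofs from Section 4

A *type* is a constraint shared by one or more agents. It is learned when one of them is learned. A *dummy* agent accepts everything, and we pad instances with dummies to reach $n$ agents.

We generate a uniform order by sorting independent $\mathrm{Exp}(1)$ clocks. The *clock of a type* is the least clock of its agents, so a type with $w$ agents has an exponential clock of rate $w$. The *reach* of a round is the clock of the type learned in it, or $\infty$ for the last round. Under a fixed order, a round's candidate satisfies every type whose clock is below the reach.

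### B.1 Proof of Theorem 4.1

**The instance.** Fix an integer $K$ and $\delta\in(0,1]$, and put $\rho=1+\delta$. The *nodes* are the nonincreasing sequences over $\{0,\dots,K\}$ of length at most $d$. There are $\nu=\binom{K+m}d$ of them. Starting from the empty vector at the root, define
$$\mathbf p_{vj}=\big(\mathbf p_v,\ (K+1)\|\mathbf p_v\|^2+j\big).$$
Distinct nodes of equal length receive distinct integer points. Each node $vj$ of length $k\ge1$ is a type, with the following affine constraint on $\mathbf y\in\mathbb R^d_{\ge0}$:
$$y_k\ge(K+1)\big(\|\mathbf y_{<k}\|^2-\|\mathbf y_{<k}-\mathbf p_v\|^2\big)+j.\tag{3}$$
This type has $w_j$ agents, where
$$w_j=\lceil\rho^{K-j}/\delta\rceil\ \ (j\ge1),\qquad W_j=\sum_{i>j}w_i\le\rho^{K-j+1}/\delta^2,\qquad w_0=\lceil2d\nu W_0/\delta\rceil.$$
Types ending in $0$ are *guards*. In total there are at most $\nu w_0=O(d\nu^2\rho^K/\delta^3)$ agents.

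Any set of these constraints has a lexicographically smallest nonnegative solution. Its coordinate $y_k$ is the maximum of $0$ and the right-hand sides of the constraints on $y_k$.

Substitute $x_{k+1}=\eta^ky_k$ and $x_1=1-\sum_k\eta^ky_k$. There are finitely many sets of constraints, each defining a polyhedron with finitely many vertices and nonnegative recession directions. So for small rational $\eta>0$, each lexicographic minimum uniquely maximizes $x_1$ and has $x_1\ge0$. It is therefore the algorithm's candidate.

On $\Delta$, each constraint can be written as $\langle\mathbf a,\mathbf x\rangle\ge0$ with rational $|a_j|\le1/2$. Utilities $a_j+1/2$ and threshold $1/2$ realize it.

**Candidates that satisfy all guards.** Suppose that such a candidate has $\mathbf y_{<k}=\mathbf p_u$. The guard $u0$ gives $y_k\ge(K+1)\|\mathbf p_u\|^2$. For $v\ne u$, the right-hand side of (3) is strictly smaller than this value. Induction on $k$ now gives:

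$(*)$ For each $k$, we have $\mathbf y_{<k}=\mathbf p_u$ for some node $u$, and every violated type of length $k$ is a child of $u$. Moreover, $\mathbf y_{\le k}=\mathbf p_{uj}$, where $j$ is the largest index of a learned child of $u$, or $0$ if there is none.

**When a leaf is learned.** Fix a node $(j_1,\dots,j_d)$ with $j_d\ge1$, and let $v_k$ be its prefix of length $k$. Let $c_k$ be the clock of $v_k$. Let $\beta_k$ be the least clock of a *higher sibling* $v_{k-1}j$ with $j>j_k$, or $\infty$ if there is none. Let $\Gamma$ be the largest guard clock. We claim that $v_d$ is learned whenever
$$\beta_l>\max\{\Gamma,c_l,\dots,c_d\}\quad\text{for all }l.\tag{4}$$

We show by induction that some round has $\mathbf y_{\le k}=\mathbf p_{v_k}$ and reach at least $\min_{l\le k}\beta_l$. For $k=0$, take the last round.

Now take such a round for $k-1$. Its reach exceeds $\Gamma$ and $c_k$, so $\mathbf y_{\le k}=\mathbf p_{v_{k-1}j}$ for some $j\ge j_k$. If $j=j_k$, we are done. Otherwise, consider the first round that learns a higher sibling. Its reach is at least $\beta_k>\max\{\Gamma,c_k\}$. By $(*)$, its candidate has $\mathbf y_{<k}=\mathbf p_{v_{k-1}}$. This candidate satisfies $v_k$, and no higher sibling has yet been learned, so $\mathbf y_{\le k}=\mathbf p_{v_k}$. The case $k=d$, together with $(*)$, proves the claim.

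**Counting.** The variables $c_k,\beta_k,\Gamma$ are independent, and $\beta_l$ has rate at most $W_{j_l}$. Bounding the maximum in (4) by a sum,
$$\Pr[(4)]\ge\mathbb E\big[e^{-dW_0\Gamma}\big]\prod_{k=1}^d\frac{w_{j_k}}{w_{j_k}+\sum_{l\le k}W_{j_l}}.$$
Since $\mathbb E[\Gamma]\le\nu/w_0$, the first factor is at least $1-\delta/2\ge1/\rho$.

Let $g$ be the least integer with $\rho^{-g}\le\delta/2$. If $j_l-j_{l+1}\ge g$ for all $l<d$, summing a geometric series gives $\sum_{l\le k}W_{j_l}\le\rho^2w_{j_k}/\delta$. Each factor in the product is then at least $\delta/\rho^3$. Summing over these leaves,
$$\mathbb E[R(\sigma)]\ge\binom{K-(g-1)(d-1)}d\,\delta^d\rho^{-3d-1}.\tag{5}$$

For fixed $d$ and $\delta<1$, take $K=\lfloor(1-\delta)\ln n/\ln\rho\rfloor$. This uses $n^{1-\delta+o(1)}$ agents. As $\ln\rho\le\delta$, the bound (5) is at least $(1-o(1))(1-\delta)^d\rho^{-3d-1}\ln^dn/d!$. Letting $\delta\to0$ proves the second assertion.

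For the first assertion, take $\delta=1$, so that $g=1$, and take $K=\lfloor\frac16\log_2n\rfloor$. If $d\le K$, we use $O(K2^{5K})\le n$ agents, and (5) is at least $(K/(16d))^d$. If $d>K$, the same bound follows from $\mathcal R(n,m)\ge1$. ∎

### B.2 Rules and Parity Trees

A *rule* on Boolean variables $y_1,\dots,y_r$ has the form $Q\Rightarrow y_k$. Its *premise* $Q$ is a possibly empty conjunction of literals in $y_1,\dots,y_{k-1}$, and its *head* is $y_k$. The *state* of a set of rules is computed in order: set $y_k=1$ exactly when some rule with head $y_k$ has a true premise. A state *violates* a rule if its premise is true and its head is $0$. We use the standard encoding of clauses as inequalities [1].

**Lemma B.1.** *Let $m\ge2r+1$, and let $\varepsilon$ be any precision. There are $r$ frame agents and an encoding of rules as types such that the following holds on any instance consisting of the frame agents, rule agents and dummies. Under every scan rule, the first $r$ rounds learn the frame agents, and all rule agents accept the candidates of these rounds. In each later round, a rule agent rejects exactly when the state of the learned rules violates its rule. The instance is feasible.*

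*Proof.* Name the first $2r+1$ coordinates $a_1,b_1,\dots,a_r,b_r,z$. The frame agents impose, in order, the $r$ inequalities
$$a_1+b_1\le a_2+b_2\le\dots\le a_r+b_r\le z.$$
The rule $Q\Rightarrow y_k$ imposes
$$b_k+\sum_{y_l\in Q}a_l+\sum_{\neg y_l\in Q}b_l\ge z.$$
Each constraint has the form $\langle\mathbf v,\mathbf x\rangle\ge0$ with $\mathbf v\in\{-1,0,1\}^m$. Utilities $\varepsilon(v_j+1)$ and threshold $\varepsilon$ realize it.

If exactly the first $j<r$ frame agents are learned, the candidate has $a_1=\dots=a_{j+1}=1/(j+1)$ and all other coordinates zero. Only frame agent $j+1$ rejects it.

Afterwards, let $\mathbf y$ be the state of the learned rules. Define $\mathbf x^*$ by $z=1/(r+1)$, $b_k=y_kz$ and $a_k=(1-y_k)z$. It satisfies the frame constraints, and it fails a rule's inequality exactly when $\mathbf y$ violates that rule. It remains to show that $\mathbf x^*$ is the candidate.

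Suppose that $\mathbf x\succeq\mathbf x^*$ satisfies the learned constraints. If $y_1=0$, then $a_1\ge1/(r+1)$. If $y_1=1$, a learned rule gives $b_1\ge z\ge a_1+b_1$. Then $a_1=0$, and hence $b_1\ge1/(r+1)$. In both cases the frame forces $a_k+b_k=z=1/(r+1)$ for all $k$.

Now assume that $\mathbf x$ and $\mathbf x^*$ agree before $a_k$. If $y_k=0$, the lexicographic inequality forces $a_k=z$. If $y_k=1$, a learned rule with a true premise forces $b_k=z$. By induction, $\mathbf x=\mathbf x^*$. ∎

**Parity trees.** A parity tree with $h$ levels and width $s$ uses $2hs$ variables. Level $k\in\{0,\dots,h-1\}$ has variables $\alpha_{k,1},\dots,\alpha_{k,s}$, followed by $\pi_{k,1},\dots,\pi_{k,s}$. The *gates* are the rules
$$\alpha_{k,1}\Rightarrow\pi_{k,1},\qquad\pi_{k,j-1}\wedge\neg\alpha_{k,j}\Rightarrow\pi_{k,j},\qquad\neg\pi_{k,j-1}\wedge\alpha_{k,j}\Rightarrow\pi_{k,j}\qquad(2\le j\le s).$$
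A node $v\in\{0,1\}^k$ is *active* if $(\pi_{0,s},\dots,\pi_{k-1,s})=v$. By convention, no node is active during the frame rounds. A node $v$ of depth $k<h$ owns the $s$ rules "$v$ is active $\Rightarrow\alpha_{k,j}$". Two properties follow from the definitions.

**(T1)** A rule of $v$ is violated exactly when $v$ is active and the rule is unlearned.

**(T2)** If no gate is violated, $v$ is active, and $c$ rules of $v$ are learned, then the child of $v$ with last bit $c\bmod2$ is active.

### B.3 Proof of Theorem 4.2

Put $\ell=\lceil\log_2n\rceil$ and $s=\lfloor(m-1)/(4\ell)\rfloor$. If $s<32$, then $m=O(\ln n)$, and the claimed bound is at most $1$ for large $C$. So assume $s\ge32$, in which case $\ell/s=\Theta(\ln^2n/m)$. We use a parity tree of width $s$ with $h\le\ell$ levels.

Let $\Gamma$ be the largest gate clock. There are at most $m$ gates, so if each has $w$ agents, then $\mathbb E[\Gamma]\le H_m/w\le\ell/w$.

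Set $\theta_{\rm root}=\infty$. For a child $u$ of $v$, let $\theta_u$ be the largest clock below $\theta_v$ among the rules of $v$, or $0$ if there is none. Thus $\theta_v$ is independent of $\Gamma$ and of the clocks at $v$.

**Lemma B.2.** *If $\theta_v>\Gamma$, then $v$ is active in a round of reach at least $\theta_v$. Consequently, every rule of $v$ with clock below $\theta_v$ is learned.*

*Proof.* For the root, take the last round. Let $u$ be a child of $v$ with $\theta_u>\Gamma$. By induction, $v$ is active in a round of reach at least $\theta_v$. Let $c$ be the number of rules of $v$ learned before that round. By (T1), they include the rule with clock $\theta_u$.

Also by (T1), the rules of $v$ are learned in increasing order of clocks. So the $c$th was learned in a round of reach at least $\theta_u$, in which $v$ was active with $c-1$ learned rules. No gate is violated in either of these two rounds. By (T2), $u$ is active in one of them. ∎

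Suppose that each rule of $v$ has $w$ agents, and put $F_w(\theta)=1-e^{-w\theta}$. Applying $F_w$ to the $s$ clocks at $v$ gives independent uniform variables. For a child $u$ of $v$, it follows that
$$\mathbb E\big[F_w(\theta_v)-F_w(\theta_u)\mid\theta_v\big]\le\int_0^1(1-x)^s\,dx\le\frac1s.\tag{6}$$

**Case 1: $s>8\ell$.** Take $h=\ell$. Give each gate $s$ agents and each node rule one agent. Keep as many nodes as fit within $n$ agents, in breadth-first order. The frame, the gates and rounding account for at most $5\ell s^2\le n\ell/s$ agents, since $s\le n^{1/3}/4$.

By Lemma B.2 and (6), each rule of a kept node $v$ is learned with probability at least
$$\mathbb E\big[F_1(\theta_v)\mathbf 1[\theta_v>\Gamma]\big]\ge\mathbb E[F_1(\theta_v)]-\mathbb E[\Gamma]\ge1-2\ell/s.$$
Hence $\mathbb E[R(\sigma)]\ge n(1-3\ell/s)\ge ne^{-6\ell/s}$.

**Case 2: $32\le s\le8\ell$.** Put $b=\lfloor s/8\rfloor$ and $B=\lceil\ell/b\rceil$. Then $B=O(\ell/s)$ and $3^B=O(n^{0.4})$. Let $h$ be the largest integer with $s2^h3^B\le n/2$. Give each node rule of depth $k$ exactly $3^{\lfloor k/b\rfloor}$ agents, and give each gate $2\ell3^B$ agents. The total is at most $n$, and $\Pr[\Gamma<3^{-B}]\ge1/2$.

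Follow a path through a block of at most $b$ levels with common multiplicity $w$. Suppose that $\theta\ge1/w$ on entry. For $\theta$ to fall below $1/(3w)$, the value $F_w(\theta)$ must fall by at least $e^{-1/3}-e^{-1}>1/3$. By (6) and Markov's inequality, this has conditional probability at most $3b/s<1/2$.

Now take a node $v$ of depth $h-1$, with multiplicity $w$. There are at most $B$ blocks, so with probability at least $2^{-B}$ we have $\theta_v\ge1/(3w)\ge3^{-B}$. Each rule of $v$ then has clock below $\theta_v$ with probability at least $1-e^{-1/3}>1/4$. By Lemma B.2,
$$\mathbb E[R(\sigma)]\ge s2^{h-1}\cdot2^{-B}/8\ge n6^{-B}/64=ne^{-O(\ell/s)}.\qquad∎$$

### B.4 Proof of Theorem 4.3

We give a distribution over instances that is hard for every scan rule. Put
$$\ell=\lceil\log_2n\rceil,\qquad s=10^5\ell^3,\qquad\eta=\frac1{10\ell},\qquad M=2\Big\lfloor\min\Big\{\frac m{16},\frac{\sqrt n}{80}\Big\}\Big\rfloor.$$
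Let $h$ be the largest integer with $4^h\le n/(400M^2)$. Then $1\le h\le\ell$ and $2^h\ge\sqrt n/(40M)$. For large $C$ and $n$, we also have $s\le M$.

**The rules.** The variables are $\gamma_1,\dots,\gamma_M$, then those of a parity tree with $h$ levels and width $s$, then $M$ leaf variables. Their number $r=2M+2hs$ satisfies $2r+1\le m$.

*Link $t$* is the rule $\gamma_{t-1}\Rightarrow\gamma_t$, where $\gamma_0$ means "true". *Phase $t$* consists of the rounds in which link $t$ is violated. Every run passes through phases $1,\dots,M$ in order.

For each $t$, take a copy of the node rules with $\gamma_{t-1}\wedge\neg\gamma_t$ added to the definition of "active". These $M$ trees share their variables and gates. In each tree, every leaf $v\in\{0,1\}^h$ owns $M$ rules, with premise "$v$ is active" and the leaf variables as heads. Property (T1) also holds for leaves.

**The agents.** Put $\kappa=H_s-H_{s/2}\in[\frac12,1]$, and define
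$$q_k=\frac n{10}\Big(\frac{1-3\eta}2\Big)^k\ge\frac n{15\cdot2^k}\quad(k\le h),\qquad\omega_k=\frac{\kappa(1+\eta)}{q_k}\quad(k<h),\qquad\omega_h=\frac{10}{q_h}.$$
Set aside the frame agents, and assign the links to $M$ distinct uniformly random agents. Every other agent independently draws a type, with probability proportional to the following weights:

- weight $1$ for the dummy type;
- weight $1/(4\ell s)$ for each gate;
- weight $\omega_k$ for each node rule of depth $k$.

The gates have total weight at most $1/2$. The node rules have total weight at most
$$M^2\sum_{k\le h}\frac{150\cdot4^k}n\le\frac{200M^24^h}n\le\frac12.$$
So with probability $1-o(1)$ there are at least $0.4n$ dummies.

Let $X_v$ be the number of distinct dummies asked while node $v$ is active. Let $Z$ be the number of distinct dummies asked while some gate is violated.

**Step 1: Roots.** Fix $t$. Condition on the scan rule's randomness, on the set $A$ consisting of the dummies and link $t$, and on all types outside $A$. The link is uniform in $A$, and it answers like a dummy until it is asked in phase $t$. Hence the number of distinct dummies asked in that phase is uniform on $\{0,\dots,|A|-1\}$. For the root $v$ of tree $t$, this gives
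$$\Pr[X_v\ge q_0]\ge3/4-o(1).\tag{7}$$

**Step 2: Deferred decisions.** Fix a node $v$ with $s'$ rules, each of weight $\omega$. Condition on the scan rule's randomness, on the set $A$ of agents who are dummies or hold a rule of $v$, and on all types outside $A$.

The types in $A$ are i.i.d., and all these agents accept whenever $v$ is inactive. We may therefore reveal such an agent's type when it is first asked with $v$ active, taking the next term of an infinite i.i.d. sequence. By (T1), a rule of $v$ is learned exactly when it is first drawn.

Let $Y_c$ be the number of dummies in this sequence that occur after exactly $c$ distinct rules have appeared. The variables $Y_0,\dots,Y_{s'-1}$ are independent and geometric, with mean $\mu_c=1/((s'-c)\omega)$ and variance $\mu_c(1+\mu_c)$.

The same argument applies to a single gate, with "active" replaced by "violated". It gives $\mathbb E[Z]\le2\ell s\cdot4\ell s$. Since $q_h\ge\sqrt n$, Markov's inequality yields
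$$\Pr[Z>\eta q_h/2]=o(1).\tag{8}$$

**Step 3: Inner nodes.** Let $v$ have depth $k<h$, and write $\omega=\omega_k$. For $b\in\{0,1\}$, let $\Sigma_b$ be the sum of the $Y_c$ with $c<s/2$ and $c\equiv b\pmod2$. The average of $\mathbb E[\Sigma_0]$ and $\mathbb E[\Sigma_1]$ is
$$a=\frac\kappa{2\omega}=\frac{q_k}{2(1+\eta)}.$$
For $c<s/2$, the means $\mu_c$ are increasing and lie in $[1,2/(s\omega)]$. Thus $|\mathbb E[\Sigma_b]-a|\le1/(s\omega)$ and $\operatorname{Var}\Sigma_b\le2/(s\omega^2)$. It follows that $\mathbb E[(\Sigma_b-a)^2]\le48a^2/s$. Except with probability $96/(s\eta^2)\le0.1/\ell$, both sums therefore lie in $[(1-\eta)a,(1+\eta)a]$.

Suppose that they do, and that $X_v\ge q_k$. Then $X_v\ge\Sigma_0+\Sigma_1$, so every dummy counted in these sums was actually asked. By (T2), all but at most $Z$ of those counted in $\Sigma_b$ were asked while the child $vb$ was active. If also $Z\le\eta q_h/2$, then
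$$X_{vb}\ge(1-\eta)a-Z\ge(1-3\eta)q_k/2=q_{k+1}.$$
We have shown that
$$\Pr\big[X_v\ge q_k,\ Z\le\eta q_h/2,\ \min_bX_{vb}<q_{k+1}\big]\le0.1/\ell.\tag{9}$$

**Step 4: Leaves.** At a leaf $v$, the sum $\sum_{c<M/2}Y_c$ has mean at most $1/\omega_h=q_h/10$. If $X_v$ exceeds this sum, at least $M/2$ rules of $v$ are learned. By Markov's inequality,
$$\Pr[X_v\ge q_h\text{ and fewer than }M/2\text{ rules of }v\text{ are learned}]\le0.1.\tag{10}$$

Apply (7)–(10) along the path to any leaf. With probability at least $0.55-o(1)\ge1/2$, that leaf contributes at least $M/2$ record agents. There are $M2^h$ leaves, so
$$\mathbb E[R]\ge M^22^h/4\ge M\sqrt n/160=\Omega(\min\{n,m\sqrt n\}).$$
Some instance in the support of the distribution attains at least this expectation. ∎

## C Omitted Proofs from Section 5

### C.1 Proof of Theorem 5.1

The lower bounds are Theorems 4.1 and 4.2. We derive the upper bounds from Theorem 3.1.

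First take $q=0$. For fixed $m$, the term $j=d$ dominates, giving $(1+o(1))\ln^dn/d!$. For $m\le\ln n$, the quantity $H_n^j/j!$ increases for $j\le d$. The sum is therefore at most $2^mH_n^d/d!\le(4eH_n/d)^d$.

For $\ln n\le m\le n^{1/3}$, put $\lambda=\ln^2n/(144m)$ and $q=\lceil ne^{-\lambda}\rceil$. Then $H_n-H_q\le\lambda$, and the sum in Theorem 3.1 is at most
$$m\sum_{j\ge0}\frac{(m\lambda)^j}{(j!)^2}\le me^{2\sqrt{m\lambda}}=mn^{1/6}\le\sqrt n.$$
On the other hand,
$$ne^{-\lambda/2}-ne^{-\lambda}\ge ne^{-\lambda}\lambda/2\ge n^{1-1/144-1/3}/288.$$
This exceeds $\sqrt n+1$ for large $n$, so $\mathcal R(n,m)\le ne^{-\lambda/2}$.

Statements 1–3 follow from the three estimates and the monotonicity of $\mathcal R(n,m)$ in $m$. ∎
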